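# Dueling Convex Optimization with a Common Minimizer: Near-Tight Bounds against an Adaptive Environment

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex optimization from noisy pairwise comparisons when the loss changes after every comparison. Saha, Koren and Mansour (2021) showed that this is impossible in general. We assume that all losses are smooth and strongly convex on $\mathbb R^d$, with condition number $\kappa$, and share one minimizer in the unit ball. The environment may react to past comparisons, and each answer is correct with probability $1/2+\nu$.

We prove that locating the minimizer within distance $\epsilon\le1/2$ requires $\Omega(d\,\nu^{-2}\min\{\kappa,d^2/\log^2d\}\log\frac1\epsilon)$ comparisons. Provided $1/\nu$ and $\log(1/\epsilon)$ are at most $e^{cd}$ for a small constant $c$, normalized gradient descent matches this up to a constant for all $\kappa\le d^2/\log^2d$. Thus the acceleration known for a fixed loss is impossible here. Under the same proviso, and for $\epsilon\le1/(d\kappa)$, a second lower bound and an algorithm that adapts its sampling shape show that the minimax number of comparisons is
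$$\frac d{\nu^2}\,\min\{\kappa,\ d^2\log^2\kappa\}\,\log\frac1\epsilon\qquad(\kappa\ge2),$$
up to factors polylogarithmic in $d\log\kappa$.

## 1. Introduction

In dueling convex optimization, a learner proposes two points and receives one noisy bit saying which has the smaller loss. Saha et al. (2021) proved two contrasting results about this model. For a fixed $\alpha$-strongly convex and $\beta$-smooth loss, normalized gradient descent (NGD) needs $\tilde O(d\kappa\nu^{-2}\log\frac1\epsilon)$ duels, where $\kappa=\beta/\alpha$. For losses that vary between rounds, no number of duels need identify the minimizer of the average loss.

Their impossibility example uses losses that disagree about the best point. Suppose this disagreement is removed. For instance, all users of a system may want the same setting of its parameters, while weighing deviations from it differently. The problem is then solvable, and NGD suits it well: each step uses a single duel, and the step is useful whichever loss answered it.

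For a fixed loss, the NGD rate has since been improved in two ways. Acceleration replaces $d\kappa$ by $d\sqrt\kappa$, and cutting planes replace it by about $d^2$. Both methods combine several comparisons of the same function. We determine how much of this improvement survives when each function answers only once.

**Problem Formulation (informal).** A point $x^*$ is hidden in the unit ball. In each round the environment, knowing the past, picks an $\alpha$-strongly convex, $\beta$-smooth function minimized at $x^*$. The learner gets one noisy comparison of that function. We ask for the number $T^*$ of rounds needed to locate $x^*$ within distance $\epsilon$.

**Our contributions.**

- We prove $T^*=\Omega(d\nu^{-2}\min\{\kappa,d^2/\log^2d\}\log\frac1\epsilon)$ for all $d\ge2$ and $\epsilon\le1/2$ (Thm. 1(a)). The bound covers randomized learners with unrestricted queries, and it includes noiseless feedback.
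- For $d^{C}\le\kappa\le\exp(e^{cd})$, with absolute constants $C$ and $c$, we strengthen it to $\Omega\big(d^3\nu^{-2}\frac{\log^2\kappa}{\log^2(d\log\kappa)}\log\frac1\epsilon\big)$ (Thm. 1(b)).
- We show that one duel at a Gaussian point gives, on average, either a descent direction or a useful change of the sampling shape (Thm. 5). This yields an algorithm which, given $\kappa$ and $\nu$, nearly matches both lower bounds when $\epsilon\le1/(d\kappa)$ and $1/\nu,\log(1/\epsilon)\le e^{cd}$ (Thm. 6, Cor. 8). With the shape adaptation turned off it is NGD, and it is then optimal up to a constant for $\kappa\le d^2/\log^2d$.

In particular, take exact comparisons, with $\kappa$ and $1/\epsilon\ge d\kappa$ polynomial in $d$. A fixed loss costs $\tilde\Theta(d\min\{\sqrt\kappa,d\})$ duels, whereas changing losses cost $\tilde\Theta(d\min\{\kappa,d^2\})$.

**Related work.** Jamieson et al. (2012) and Saha et al. (2021) gave unaccelerated rates for a fixed loss. Zhang & Li (2024) gave a cutting-plane method with $\tilde O(d^2)$ exact comparisons. Acceleration was developed by Lobanov et al. (2024), Richtárik & Mahran (2026) and Lobanov (2026), the last with $O(d\sqrt\kappa\log\frac1\epsilon)$ exact comparisons.

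The strongest dependence on $d$ and $\kappa$ that we know in an earlier lower bound applicable to our model is $\Omega(d\min\{\sqrt\kappa,d\})$. Dorn et al. (2026) proved it for a fixed loss, even with exact function values. In our model, Thm. 1 squares the second factor, up to logarithms, and multiplies the result by $\nu^{-2}\log\frac1\epsilon$. It makes no claim about fixed losses.

Blum et al. (2024) study a fixed loss with adversarially improved answers. Lu et al. (2026) study regret for changing losses under a link function, which reveals scale. In first-order optimization, related barriers to acceleration are known under interpolation (Woodworth & Srebro, 2021) and under secant conditions relative to the minimizer (Guille-Escuret et al., 2022).

Several of our tools have precedents. Updating a public estimate only when a query exposes its error is the idea behind private multiplicative weights (Hardt & Rothblum, 2010). Lem. 9 uses the envelope construction of smooth convex interpolation (Taylor et al., 2017). Our algorithm resembles covariance matrix adaptation (Hansen & Ostermeier, 2001) and the method of Lee & Valiant (2016), which smooths the logarithm of the objective by Gaussians inside an ellipsoid. Its analysis uses a divergence argument of the kind used for Gaussian perimeter (Ball, 1993), together with drift analysis (Hajek, 1982).

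## 2. Preliminaries and Problem Statement

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $P_\Pi$ for orthogonal projection onto a subspace $\Pi$. A *plane* is a two-dimensional linear subspace. The sphere of radius $r$ is $\mathcal S_d(r)$, the standard normal distribution function is $\Phi$, and $t_\pm=\max\{\pm t,0\}$. We set $\operatorname{sign}(0)=+1$. The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout,
$$d\ge2,\qquad \kappa=\beta/\alpha\ge1,\qquad \nu,\epsilon\in(0,\tfrac12],\qquad L=30\log(d\kappa),\qquad \ell=\log(dL).$$

**Problem Setup.** Let $\mathcal F(x^*)$ be the class of $\alpha$-strongly convex functions on $\mathbb R^d$ with $\beta$-Lipschitz gradient and minimizer $x^*$. The environment fixes $x^*$ with $\|x^*\|\le1$. Round $t$ proceeds as follows.

1. The environment picks $f_t\in\mathcal F(x^*)$, possibly at random. It knows the earlier duels and answers, but not the learner's fresh randomness.
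2. The learner picks any $x_t,y_t\in\mathbb R^d$.
3. The learner observes $o_t=\operatorname{sign}(f_t(x_t)-f_t(y_t))$, flipped independently with probability $1/2-\nu$.

The learner knows $d,\kappa,\nu,\epsilon$. Multiplying a loss by a positive constant changes no answer, so only the ratio $\kappa$ matters.

**Objective.** Let $T^*$ be the smallest number of rounds after which some learner, against every environment, outputs $\hat x$ with $\Pr(\|\hat x-x^*\|\le\epsilon)\ge2/3$.

**Remark 1.** The average loss $\bar f$ also lies in $\mathcal F(x^*)$. Hence $\bar f(\hat x)-\bar f(x^*)\le\epsilon'$ implies distance at most $\sqrt{2\epsilon'/\alpha}$, and it is implied by distance at most $\sqrt{2\epsilon'/\beta}$. Our bounds therefore transfer to the function-value objective of Saha et al. (2021).

## 3. Changing Losses Rule Out Acceleration

**Theorem 1 (Lower bounds).** *There are absolute constants $c,C$ such that the following hold.*

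*(a) For all parameters,*
$$T^*\ge c\,\frac d{\nu^2}\min\Big\{\kappa,\frac{d^2}{\log^2d}\Big\}\log\frac1\epsilon .$$

*(b) If $\kappa\ge d^C$ and $\log\kappa\le e^{cd}$, then*
$$T^*\ge c\,\frac{d^3}{\nu^2}\,\frac{\log^2\kappa}{\log^2(d\log\kappa)}\log\frac1\epsilon .$$

The proof has two parts. First we construct random losses whose answers barely depend on the minimizer, as long as the queries are nearly orthogonal to it. This alone hides very little, because a learner with a few bits of information can correlate its queries with the minimizer. The environment therefore moves its origin whenever such a correlation appears. The second part bounds the information released by these moves.

**Definition (Mask).** A *$(K,\delta)$-mask* consists of distributions $\mathcal P_\theta$ on $\mathcal F(\theta)$, for $\frac12<\|\theta\|\le1$, and one function $p^\circ:\mathbb R^d\times\mathbb R^d\to[0,1]$ that does not depend on $\theta$. We require the following. Whenever $x,y$ lie in a plane $\Pi$ and $a=\|P_\Pi\theta\|$ satisfies
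$$a^2\le 8K^2\log(1/\delta)/d,\tag{1}$$
the probability $p=\Pr_{f\sim\mathcal P_\theta}(f(x)\ge f(y))$ and the number $p^\circ=p^\circ(x,y)$ satisfy
$$|p-p^\circ|\le50\,\delta\,(1+\sqrt d\,a)\sqrt{p^\circ(1-p^\circ)}+50\,\delta^2.\tag{2}$$

**Lemma 2.** *There is an absolute constant $K\ge2$ with the following property. If $d\ge K^2$, $\delta\le K^{-2}$ and a $(K,\delta)$-mask exists, then $T^*\ge c\,d\,\nu^{-2}\delta^{-2}\log(1/\epsilon)$.*

*Proof.* The constants $C$ in this proof do not depend on $K$. Draw $x^*$ uniformly from the unit ball, and set
$$J=\lceil\log_2(1/\epsilon)\rceil,\qquad\lambda=K/\sqrt d,\qquad p_0=\nu^2K^2\delta^2 .$$

**The environment.** It keeps a center $m$, initially $0$, and defines
$$j=\min\{J,\lfloor\log_2(1/\|x^*-m\|)\rfloor\},\qquad\theta=2^j(x^*-m).$$
We call $j$ the level. If $j=J$, then $\|x^*-m\|\le\epsilon$. In that case we call the process *frozen*, and the environment plays any valid loss from then on. Otherwise $\frac12<\|\theta\|\le1$, and it plays
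$$f_t(x)=4^{-j}f(2^j(x-m)),\qquad f\sim\mathcal P_\theta .$$
This loss belongs to $\mathcal F(x^*)$.

After the duel, the environment uses a fixed rule to choose an orthonormal basis $e_1,e_2$ of a plane $\Pi$ containing $x_t-m$ and $y_t-m$. Let $k\in\mathbb Z^2$ have coordinates $\langle\theta,e_i\rangle/\lambda$ rounded toward zero. Then $a=\|P_\Pi\theta\|$ satisfies
$$d\,a^2\le K^2(2\|k\|^2+4).\tag{3}$$
Using a fresh coin, the environment sets the *hint* $h_t=k$ with probability
$$\pi=\min\{\nu^2,\ p_0e^{\|k\|^2}\},$$
and $h_t=0$ otherwise. It adds $2^{-j}\lambda(h_{t,1}e_1+h_{t,2}e_2)$ to $m$ and recomputes $j$.

Because we round toward zero, this update lowers $\|\theta\|^2$, measured at the old level, by at least $\lambda^2\|h_t\|^2$. The total decrease at each level is at most $1$. Hence, surely,
$$\sum_t\|h_t\|^2\le J/\lambda^2=dJ/K^2.\tag{4}$$

**The information needed.** Suppose a learner succeeds in $T$ rounds. Fix its random bits so that it still succeeds against this environment with probability at least $2/3$. Let $W$ record the initial level and all answers, hints and levels, up to round $T$ or until the process freezes.

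The record determines an estimate of $x^*$: the center if the process froze, and the learner's output otherwise. This estimate is $\epsilon$-accurate with probability at least $2/3$. If $x^*$ and $W$ were independent, that probability would be at most $\epsilon^d$. Data processing for relative entropy gives
$$I(x^*;W)\ge\tfrac23d\log\tfrac1\epsilon-\log2\ge\tfrac16d\log\tfrac1\epsilon.\tag{5}$$

**The information released.** For any reference law $R$ that does not depend on $x^*$, we have $I(x^*;W)\le\mathbb E\,\mathrm{KL}(P_{W|x^*}\|R)$. We specify $R$ one entry at a time and use the chain rule. The past entries determine $m$, $j$, the next duel and $e_1,e_2$.

*Levels.* Under $R$, the initial level and the level increment after each nonzero hint equal $i\ge0$ with probability $2^{-i-1}$. The level does not change after a zero hint. The total cost of these entries is at most $1+J+\sum_t\|h_t\|^2$.

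*Hints.* Under $R$, each $h\ne0$ has probability $p_0e^{-\|h\|^2}$. These probabilities sum to at most $3p_0\le1/2$. The cost of one hint is therefore at most
$$2\pi\|k\|^2-\log(1-3p_0)\le2\pi\|k\|^2+6p_0 .$$

*Answers.* Let $p,p^\circ$ refer to the rescaled duel $(2^j(x_t-m),2^j(y_t-m))$. Let $\bar p$ be $p^\circ$ clipped to $[\delta^2,1-\delta^2]$. The true probability of the answer $+1$ is $\frac12-\nu+2\nu p$. Under $R$ we use $\bar P=\frac12-\nu+2\nu\bar p$. Bounding relative entropy by $\chi^2$, the cost is at most
$$\frac{4\nu^2(p-\bar p)^2}{\bar P(1-\bar P)},\qquad\text{where}\quad\bar P(1-\bar P)\ge\bar p(1-\bar p)\ge\max\{p^\circ(1-p^\circ),\delta^2/2\}.\tag{6}$$

*Case 1: $\pi<\nu^2$.* Then $\|k\|^2\le2\log(1/\delta)$, so (3) implies (1). By (2), (3), (6) and $\pi\ge p_0$, the cost is at most
$$C\nu^2\delta^2(1+da^2)\le Cp_0(1+\|k\|^2)\le C(p_0+\pi\|k\|^2).$$

*Case 2: $\pi=\nu^2$.* Then $\|k\|^2\ge2\log\frac1{K\delta}\ge\log\frac1\delta$. If $\nu\le1/4$, then $\bar P\in[\frac14,\frac34]$ and the cost is at most $C\nu^2$. For every $\nu$ it is at most $2\log(1/\delta)$, since $\bar P\in[\delta^2,1-\delta^2]$. So the cost is at most $C\nu^2\log(1/\delta)\le C\pi\|k\|^2$.

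The conditional expectation of $\|h_t\|^2$ is $\pi\|k\|^2$. Summing all costs and using (4) and $d\ge K^2$, we obtain
$$I(x^*;W)\le C\,dJ/K^2+C\,T\nu^2K^2\delta^2 .$$
Since $J\le3\log(1/\epsilon)$, a large absolute $K$ makes the first term at most $\frac1{12}d\log\frac1\epsilon$. Comparing with (5) proves the lemma. ∎

We use two masks. Both are constructed in Appendix A.

**Lemma 3 (Spherical mask).** *For every $K\ge1$ there is $C_K$ such that a $(K,\delta)$-mask exists whenever*
$$C_K\max\{\kappa^{-1/2},(\log d)/d\}\le\delta\le1/C_K .$$

Here the loss ranks the points of the query plane by their distance from a random point $b$. The only trace of the true minimizer is the constraint $\langle b,\theta\rangle=\delta$.

**Lemma 4 (Exponential mask).** *For every $K\ge1$ there is $C_K$ such that a $(K,\delta)$-mask exists whenever*
$$\delta\le\frac1d,\qquad d\ge C_K\log\frac1\delta,\qquad\log\kappa\ge\frac{C_K\log(1/\delta)}{d\,\delta}.$$

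Here the loss ranks distant points by their norm. Near the origin it grows exponentially in a random direction, so that comparisons there are almost fair coins.

*Proof of Thm. 1.* Each answer has relative entropy at most $4\nu^2$ from a fair coin. Applying (5) to the answers alone gives, for all parameters,
$$T^*\ge\frac{d}{24\nu^2}\log\frac1\epsilon.\tag{7}$$
Fix $K$ from Lem. 2, and take $C_K\ge K^2$ large enough for both masks.

(a) Let $\delta=C_K\max\{\kappa^{-1/2},(\log d)/d\}$. If $\delta\le1/C_K$ and $d\ge K^2$, apply Lems. 2 and 3. Otherwise $\min\{\kappa,d^2/\log^2d\}$ is bounded by an absolute constant, and (7) suffices.

(b) Let $\delta=C_K\log(d\log\kappa)/(d\log\kappa)$, so that $\log(1/\delta)\le\log(d\log\kappa)$. This gives the third condition of Lem. 4. For large $C$, the hypothesis $\kappa\ge d^C$ gives the first. For small $c$, the two hypotheses together force $d$ to be large, and then $\log(1/\delta)\le\log d+cd$ gives the second. Apply Lems. 2 and 4. ∎

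## 4. Estimating Descent Direction and Shape from One Duel

Our algorithm keeps an ellipsoid $\{m+A\theta:\|\theta\|\le1\}$ and queries near $x=m+sAz$, where $z\sim\mathcal N(0,I)$. For a loss $f\in\mathcal F(x^*)$, write
$$n=n(z)=\frac{A^\top\nabla f(x)}{\|A^\top\nabla f(x)\|}.$$
Lemma 2 of Saha et al. (2021), rescaled, states that for a unit vector $n$ and $u\sim\mathrm{Unif}(\mathcal S_d(\sqrt d))$,
$$\mathbb E_u[\operatorname{sign}\langle n,u\rangle\,u]=c_d\,n,\qquad c_d\in[\tfrac1{20},1].\tag{8}$$
One duel thus estimates both $\mathbb E[n]$, which moves the center, and $\mathbb E[nz^\top]$, which changes the shape. If the shape update has relative weight $\zeta$, their joint effect on a point with ellipsoid coordinates $\theta$ is governed by
$$\Psi(\theta)=\mathbb E_z\Big[\langle n,\theta\rangle\big(1+\zeta\langle z,\theta\rangle\big)-\frac\zeta d\langle n,z\rangle\|\theta\|^2\Big].$$
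We use two parameter settings.

- *Fixed shape:* $\zeta=s=0$, $\ \omega=\dfrac1{2\sqrt\kappa}$, $\ r=\epsilon$.
- *Adaptive shape:* $\zeta=\dfrac1{\sqrt{8\log(2^{10}dL)}}$, $\ s=\dfrac\zeta{16d}$, $\ \omega=\dfrac s{32L}$, $\ r=\dfrac{\epsilon s^3}{2^{16}L^2\sqrt\kappa}$.

**Theorem 5.** *Let $f\in\mathcal F(x^*)$, let $A$ be invertible with $\|A\|\ge\epsilon$, and let $\theta=A^{-1}(y-m)$ satisfy $\frac12\le\|\theta\|\le1$. Then $\Psi(\theta)\le-\omega$ in each of the following cases:*

*(a) the shape is fixed, $A$ is a positive multiple of $I$, and $y=x^*$;*

*(b) the shape is adaptive and $\|y-x^*\|\le r$.*

*Proof.* (a) The inner product $\langle\nabla f(m),m-x^*\rangle$ is at least $\alpha\|m-x^*\|^2$ and at least $\|\nabla f(m)\|^2/\beta$. Taking the geometric mean gives $\Psi(\theta)=\langle n,\theta\rangle\le-\|\theta\|/\sqrt\kappa$.

(b) The argument is a trade-off. If the level sets are strongly curved, the shape update makes progress. If they are nearly flat, their tangent planes pass $y$ with a margin, and the center update makes progress.

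Let $G(z)=f(m+sAz)-f(x^*)$, with minimizer $z^*$. Then $n=\nabla G/\|\nabla G\|$ is locally Lipschitz away from $z^*$. Its derivative is at most a constant (depending on $G$) times $1/\|z-z^*\|$, which is locally integrable since $d\ge2$. By convexity, almost everywhere,
$$\operatorname{div}n=\frac{\operatorname{tr}\nabla^2G-n^\top\nabla^2G\,n}{\|\nabla G\|}\ge0 .$$
Put $q=\langle n,z\rangle$. Integrating by parts outside a shrinking ball around $z^*$ gives, for bounded Lipschitz $\psi$,
$$\mathbb E[\psi q]=\mathbb E[\psi\operatorname{div}n]+\mathbb E\langle n,\nabla\psi\rangle.\tag{9}$$
In particular, $Q:=\mathbb Eq=\mathbb E\operatorname{div}n\ge0$.

**Step 1: $\mathbb Eq_+\le1+Q$.** Suppose $q(z)\le-t$ with $t>0$. By convexity, the set $\{G\le G(z)\}$ lies in the halfspace $\{z':\langle n(z),z'\rangle\le-t\}$, so its Gaussian measure is at most $\Phi(-t)$. That measure is the distribution function of $G$ evaluated at $G(z)$. It is therefore at most $\Phi(-t)$ with probability at most $\Phi(-t)$. Hence $\mathbb Eq_-\le\int_0^\infty\Phi(-t)\,dt\le1$.

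**Step 2: $\log G$ is not too steep.** Projecting on a top left singular vector of $A$ shows that
$$\Pr(\|x-x^*\|\le ts\|A\|)\le t\qquad(t>0).\tag{10}$$
Also $\|x-x^*\|\le(s\|z\|+2)\|A\|$, and $\Pr(s\|z\|\ge1)\le s^2d\le1/4$. Define
$$G_0=\alpha s^2\|A\|^2/32,\qquad G_1=9\beta\|A\|^2/2,\qquad E=\{G_0<G<G_1\}.$$
Using (10) with $t=1/4$, we get $\Pr(E)\ge1/2$. Our parameters satisfy $G_1/G_0=144\kappa/s^2\le2^{21}(d\kappa)^3\le e^L$.

Apply (9) with $\psi$ equal to $\log(G/G_0)$ clipped to $[0,\log(G_1/G_0)]$. By Step 1,
$$\mathbb E\big[\mathbf 1_E\|\nabla G\|/G\big]=\mathbb E\langle n,\nabla\psi\rangle\le\mathbb E[\psi q]\le L(1+Q).$$
The Cauchy–Schwarz inequality now gives
$$\mathbb E\big[\mathbf 1_E\,G/\|\nabla G\|\big]\ge\frac1{4L(1+Q)}.\tag{11}$$

**Step 3: the margin.** Let $h=\langle n,sz-\theta\rangle=sq-\langle n,\theta\rangle$. The point $y$ corresponds to $z=\theta/s$, so convexity gives
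$$h\ge s\,\frac{G(z)-G(\theta/s)}{\|\nabla G(z)\|},\qquad\text{where}\quad G(\theta/s)\le\frac{\beta r^2}2\le\frac{G_0}2 .$$
By (11), $\mathbb Eh_+\ge s/(8L(1+Q))$.

If $h<0$, then $f(x)<f(y)$, and so $\|x-x^*\|\le\sqrt\kappa\,r$. By (10) this has probability at most $(s/(256L))^2$. Since $|h|\le1+s\|z\|$, we have $\mathbb Eh^2\le4$. Cauchy–Schwarz yields $\mathbb Eh_-\le s/(128L)$.

**Step 4: combining the estimates.** Let $\psi$ be $1+s\zeta$ plus the value of $\zeta\langle z,\theta\rangle$ clipped to $[-\frac12,\frac12]$. Then $\frac12\le\psi\le2$ and $\nabla\psi=\zeta\theta\,\mathbf 1_B$, where $B=\{\zeta|\langle z,\theta\rangle|<\frac12\}$. Substituting $\langle n,\theta\rangle=sq-h$ and using (9),
$$\mathbb E\big[(\psi-s\zeta\mathbf 1_B)\langle n,\theta\rangle\big]=s\,\mathbb E[\psi\operatorname{div}n]-\mathbb E[\psi h]\le2sQ-\frac s{16L(1+Q)}+\frac s{64L}.$$
The weight $\psi-s\zeta\mathbf 1_B$ equals $1+\zeta\langle z,\theta\rangle$ on $B$. Off $B$, the two differ by at most $\zeta|\langle z,\theta\rangle|$. As $\|\theta\|\le1$, exchanging them costs at most $\zeta e^{-1/(8\zeta^2)}=s/(64L)$. Finally, $\zeta Q\|\theta\|^2/d\ge4sQ$. Therefore
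$$\Psi(\theta)\le-2sQ-\frac s{16L(1+Q)}+\frac s{32L}\le-\frac s{32L},$$
where the last step uses $1/(1+Q)\ge1-Q$. ∎

## 5. Normalized-Gradient Descent with an Adaptive Shape

**Algorithmic ideas.** A repeated duel may be answered by a different loss. We therefore do not resample, and we do not keep a best point so far. Instead, each answer makes a small correction to the ellipsoid, whose volume shrinks on a fixed schedule. By Thm. 5, the corrections keep $x^*$ inside. With an adaptive shape they also keep nearby points inside, so the volume cannot collapse while a long axis remains.

For either setting of Sec. 4 and a small absolute constant $c_1$, define
$$D=d+\log\frac{\log(4/r)}{\nu\omega},\qquad\eta=\frac{c_1\nu\omega}D,\qquad g=\frac{\eta\nu\omega}{20},\qquad T=\Big\lfloor\frac{\log(4/r)}g\Big\rfloor+1 .$$

> **Algorithm 1** Shape-NGD
>
> 1. **Initialize** $m\leftarrow0$, $A\leftarrow2I$.
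> 2. **Repeat** steps 3–7 until $\|A\|\le\epsilon$ or $T$ duels have been played.
> 3. Sample $z\sim\mathcal N(0,I)$ and $u\sim\mathrm{Unif}(\mathcal S_d(\sqrt d))$ independently.
> 4. Set $x=m+sAz$ and $\gamma=\eta^5/(\kappa d\|A\|\|A^{-1}\|)$.
> 5. Play the duel $(x+\gamma Au,\ x-\gamma Au)$ and receive $o$.
> 6. Set $b=\eta\zeta\langle u,z\rangle$. If $|b|>1/2$, reset $o\leftarrow0$. Set $M=I+\eta\zeta o\,uz^\top$.
> 7. Update $m\leftarrow m-\eta o\,AM^{-1}u$, and then $A\leftarrow e^{-g}(1+ob)^{1/d}AM^{-1}$.
> 8. **Return** $m$.

Since $\det M=1+ob\in[\frac12,\frac32]$, each round multiplies $\det A$ by exactly $e^{-gd}$. With a fixed shape, $M=I$, and the update is the NGD step of Saha et al. (2021) with geometrically decreasing step sizes.

**Theorem 6 (Upper bounds).** *In either setting and against every environment, Alg. 1 returns a point within $\epsilon$ of $x^*$ with probability at least $2/3$. The number of duels is*
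$$O\Big(\frac{D\kappa}{\nu^2}\log\frac1\epsilon\Big)\ \text{ with a fixed shape},\qquad O\Big(\frac{D\,d^2L^2\ell}{\nu^2}\log\frac{d\kappa}\epsilon\Big)\ \text{ with an adaptive shape}.$$

The proof tracks $y=x^*$ for a fixed shape. For an adaptive shape it tracks the $d+1$ points $y\in\{x^*,x^*+re_1,\dots,x^*+re_d\}$, where the $e_i$ are the coordinate vectors.

**Lemma 7.** *For a tracked point $y$, let $Y=\|A^{-1}(y-m)\|^2$, and let $X$ be its change in one round. Condition on the past and on $f_t$. If $Y\le1$, then $\mathbb Ee^{|X|/(C\eta)}\le2$, with $C$ independent of $c_1\le1$. If $\frac14\le Y\le1$ and $c_1$ is small enough, then $\mathbb EX\le-g$.*

*Proof.* Let $\theta=A^{-1}(y-m)$ and $w=1+\zeta\langle z,\theta\rangle$. Step 7 replaces $\theta$ by $e^g(1+ob)^{-1/d}(\theta+\eta o\,w\,u)$. Thus
$$Y+X=\Lambda\big(Y+2\eta o\,w\langle u,\theta\rangle+\eta^2o^2d\,w^2\big),$$
where
$$\Lambda=e^{2g}(1+ob)^{-2/d}=1+2g-2ob/d+O(g^2+b^2/d).$$
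Since $\Lambda\le C$ and $|\Lambda-1|\le C(g+|b|/d)$,
$$|X|\le C\big(g+|b|/d+\eta|w\langle u,\theta\rangle|+\eta^2d\,w^2\big).$$
The variables $w$, $\langle u,\theta\rangle$ and $\langle u,z\rangle/\sqrt d$ have sub-Gaussian norms bounded by an absolute constant. Products of two such variables are sub-exponential. As $g\le\eta$ and $\eta d\le1$, the first claim follows.

The same expansion, with $\mathbb Eb^2\le\eta^2d$, gives
$$\mathbb EX\le2g+2\eta\,\mathbb E[oS]+C\eta^2d,\qquad S=w\langle u,\theta\rangle-\frac\zeta d\langle u,z\rangle Y,\qquad\mathbb ES^2\le C.$$
Let $o^\circ$ be $\operatorname{sign}\langle n,u\rangle$, subjected to the same noise flip as $o$. By (8) and Thm. 5,
$$\mathbb E[o^\circ S]=2\nu c_d\Psi(\theta)\le-\nu\omega/10 .$$

It remains to compare $o$ with $o^\circ$. Smoothness gives
$$|f_t(x+v)-f_t(x-v)-2\langle\nabla f_t(x),v\rangle|\le\beta\|v\|^2,$$
and strong convexity gives $\|A^\top\nabla f_t(x)\|\ge\alpha\|x-x^*\|/\|A^{-1}\|$. With $v=\gamma Au$, the two noiseless signs can therefore differ only if
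$$|\langle n,u\rangle|\le\eta^5\|A\|/\|x-x^*\| .$$
We have $\|x-x^*\|\ge\eta^3\|A\|$ except with probability $\eta^2$. For a fixed shape this follows from $Y\ge1/4$. For an adaptive shape it follows from (10) and $\eta\le s$. Moreover, $\Pr(|\langle n,u\rangle|\le\eta^2)\le C\eta^2$ and $\Pr(|b|>\frac12)\le4\eta^2d$.

Hence $\Pr(o\ne o^\circ)\le C\eta^2d$, and Cauchy–Schwarz gives $|\mathbb E[(o-o^\circ)S]|\le C\eta\sqrt d$. Altogether,
$$\mathbb EX\le2g-\eta\nu\omega/5+C\eta^2d=-2g+C\eta^2d .$$
Since $\eta^2d\le20c_1g$, this is at most $-g$ for small $c_1$. ∎

*Proof of Thm. 6.* By the first claim of Lem. 7, there is a constant $C_2\ge1$, independent of $c_1$, such that for $Y\le1$ and $0\le\mu\le1/(C_2\eta)$,
$$\mathbb Ee^{\mu X}\le\min\{2,\ 1+\mu\mathbb EX+C_2\mu^2\eta^2\}.$$
Take $\mu=g/(C_2\eta^2)=D/(20C_2c_1)$, which lies in this range. Then $e^{\mu Y}$ does not increase in expectation when $Y\in[\frac14,1]$. When $Y<\frac14$, it increases in expectation by at most $e^{\mu/4}$.

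Initially $Y\le(1+r)^2/4\le1/2$ for an adaptive shape, and $Y\le1/4$ for a fixed shape. Stop when $Y$ first exceeds $1$ or the algorithm halts. Markov's inequality gives
$$\Pr(Y\text{ ever exceeds }1)\le e^{-\mu}(e^{\mu/2}+Te^{\mu/4})\le(T+1)e^{-\mu/2}.$$
The definition of $D$ gives $(d+1)(T+1)\le e^{CD}/c_1$. So for small $c_1$, with probability at least $2/3$, all tracked points stay in the ellipsoid throughout. Assume this event.

With a fixed shape, $\|A\|=2e^{-gt}$ after $t$ rounds, which is at most $\epsilon$ by round $T$. With an adaptive shape, $\|A^{-1}re_i\|\le2$ for every $i$, so Hadamard's inequality gives
$$(2e^{-gt})^d=\det A\ge(r/2)^d .$$
This forces $t<T$. In both cases the algorithm halts with $\|A\|\le\epsilon$. Since $x^*$ lies in the ellipsoid, $\|m-x^*\|\le\epsilon$. Finally, $T=O(D\nu^{-2}\omega^{-2}\log(4/r))$, which gives the stated bounds. ∎

**Corollary 8 (Minimax complexity).** *Suppose $1/\nu$ and $\log(1/\epsilon)$ are at most $e^{cd}$, for a small absolute constant $c$.*

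*(a) If $\kappa\le d^2/\log^2d$, then $T^*=\Theta(d\kappa\nu^{-2}\log\frac1\epsilon)$.*

*(b) If $\epsilon\le1/(d\kappa)$, then*
$$c\min\Big\{\kappa,\frac{d^2L^2}{\ell^4}\Big\}\le\frac{\nu^2\,T^*}{d\log(1/\epsilon)}\le C\min\{\kappa,\ d^2L^2\ell\}.$$

*Proof.* In (a), the fixed shape has $D=O(d)$, so Thms. 1(a) and 6 match.

In (b), we have $\log\kappa\le\log(1/\epsilon)\le e^{cd}$. Use the fixed shape if $\kappa\le d^2L^2\ell$, and the adaptive shape otherwise. In both cases $D=O(d)$, which gives the upper bound. For the lower bound, use Thm. 1(b) when $\kappa\ge d^C$. Otherwise $L=O(\log d)$, so $d^2L^2/\ell^4=O(d^2/\log^2d)$ and Thm. 1(a) suffices. ∎

## 6. Conclusion and Perspective

When an adaptive environment changes the loss but keeps its minimizer, the rate $d\kappa\nu^{-2}\log\frac1\epsilon$ of normalized gradient descent cannot be improved until $\kappa$ is nearly $d^2$. Beyond that point, in the range of Cor. 8, the factor $\kappa$ can be replaced by $d^2\log^2\kappa$ and by nothing smaller, up to powers of $\ell$.

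Our lower bounds use the environment's view of past queries to move its center. They do not settle the complexity for i.i.d. losses, or for sequences fixed in advance, although Thm. 6 covers both. It would also be interesting to remove the remaining powers of $\ell$, and to find how many duels per loss restore the fixed-loss rates.

---

# Supplementary

## A. Appendix for Sec. 3

In both constructions, $\hat\theta=\theta/\|\theta\|$ and $\xi\sim\mathcal N(0,(I-\hat\theta\hat\theta^\top)/d)$. For a fixed plane $\Pi$, the variable $d\|P_\Pi\xi\|^2$ is stochastically dominated by $\chi^2_2$. Hence
$$\Pr(\|P_\Pi\xi\|>t)\le e^{-dt^2/2}.\tag{12}$$
We set $p^\circ(x,x)=1$, so it suffices to treat $x\ne y$. Any function with condition number at most $\kappa$ and minimizer $\theta$ has a positive multiple in $\mathcal F(\theta)$, and we use that multiple without further mention.

### A.1. Proof of Lem. 3

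We first show that a loss can be exactly radial about $b$ on a large set, while being minimized elsewhere.

**Lemma 9.** *Let $\|\theta-b\|\le3$, $0<R\le2$, $0<\Delta\le1$ and $\kappa-1\ge40/\Delta^2$. Write $n_x=(x-b)/\|x-b\|$ and*
$$V=\{x:\ \|x-b\|\ge R+\Delta,\ \ \langle n_x,\theta-b\rangle\le R-\Delta\}.$$
*There is $f\in\mathcal F(\theta)$ that agrees on $V$ with a strictly increasing function of $\|x-b\|$.*

*Proof.* Put $\beta'=\kappa-1$ and $v=\theta-b$. Define the affine functions
$$\varphi_*(y)=-\langle v,y-b\rangle-R\|v\|,\qquad\varphi_x(y)=\beta'(\|x-b\|-R)(\langle n_x,y-b\rangle-R)\quad(x\in V).$$
Their supremum $\varphi$ is closed and convex, and it is nonpositive on the ball of radius $R$ about $b$. Its Moreau envelope
$$F(x)=\min_y\big\{\varphi(y)+\tfrac{\beta'}2\|x-y\|^2\big\}$$
is convex and $\beta'$-smooth. A point $y$ attains this minimum exactly when $\beta'(x-y)\in\partial\varphi(y)$, and then $\nabla F(x)=\beta'(x-y)$.

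For $x\in V$, take $y=b+Rn_x$. Then $\varphi_x(y)=0=\varphi(y)$ and $\nabla\varphi_x=\beta'(x-y)$. So $F(x)=\frac{\beta'}2(\|x-b\|-R)^2$.

At the point $\theta$, take $y=\theta+v/\beta'$. Then $\varphi_*(y)\ge-9(1+\frac1{40})-6>-16$. For every $x\in V$,
$$\langle n_x,y-b\rangle-R\le-\Delta+3/\beta'\le-\Delta/2,$$
so $\varphi_x(y)\le-\beta'\Delta^2/2\le-20$. Thus $\varphi_*$ attains the supremum at $y$. Its gradient is $-v=\beta'(\theta-y)$, and therefore $\nabla F(\theta)=-v$.

The function $f(x)=F(x)+\frac12\|x-b\|^2$ is $1$-strongly convex and $\kappa$-smooth, has $\nabla f(\theta)=0$, and has the required form on $V$. ∎

**The mask.** Let $b=\xi+\delta\theta/\|\theta\|^2$, so that $\langle b,\theta\rangle=\delta$. If $\frac12\le\|b\|\le2$, use Lem. 9 with $R=\|b\|-\delta/8$ and $\Delta=\delta/10$. This is allowed because $\kappa\ge C_K^2/\delta^2$. Otherwise use $\frac\alpha2\|x-\theta\|^2$.

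Fix a plane $\Pi$ satisfying (1). For large $C_K$, the hypotheses make $\delta$ small and $d$ large, and they give $a^2\le\delta/100$. Let $\mathcal G$ be the event
$$\tfrac12\le\|b\|\le2,\qquad\|P_\Pi b\|^2\le\delta/100 .$$
Since $\|b-\xi\|\le2\delta$, inequality (12) and concentration of $\|\xi\|$ give
$$\Pr(\mathcal G^c)\le e^{-d\delta/800}+2e^{-cd}\le d^{-2}\le\delta^2 .$$

**On $\mathcal G$, the whole plane lies in $V$.** Let $x\in\Pi$ and $b'=b-P_\Pi b$. First,
$$\|x-b\|\ge\|b'\|\ge\|b\|-2\|P_\Pi b\|^2\ge\|b\|-\delta/50\ge R+\Delta .$$
Next, let $U=\Pi+\mathbb Rb$. Since $|\langle\theta,b'\rangle|\le2\delta$ and $\|b'\|^2\ge1/5$,
$$\|P_U\theta\|^2=a^2+\langle\theta,b'\rangle^2/\|b'\|^2\le\delta/100+20\delta^2\le\delta .$$
As $n_x\in U$,
$$\langle n_x,\theta-b\rangle\le\|P_U\theta-b\|=\sqrt{\|b\|^2-2\delta+\|P_U\theta\|^2}\le\|b\|-\delta/4\le R-\Delta .$$

**The answer.** Let $x,y\in\Pi$ be distinct and $e=(x-y)/\|x-y\|$. On $\mathcal G$, we have $f(x)\ge f(y)$ exactly when $\|x-b\|\ge\|y-b\|$, that is, when
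$$\sqrt d\,\langle b,e\rangle\le t:=\frac{\sqrt d\,(\|x\|^2-\|y\|^2)}{2\|x-y\|}.$$
Define $p^\circ=\Phi(t)$. The left side has law $\mathcal N(\mu,1-v)$, where
$$|\mu|\le4\sqrt d\,\delta a\le1,\qquad v=\langle e,\hat\theta\rangle^2\le4a^2\le\delta .$$
The bound $|\mu|\le1$ follows from (1) for small $\delta$. A Gaussian integral gives
$$\chi^2\big(\mathcal N(\mu,1-v)\,\|\,\mathcal N(0,1)\big)=\frac{e^{\mu^2/(1+v)}}{\sqrt{1-v^2}}-1\le3\mu^2+v^2 .$$
By Cauchy–Schwarz, the two probabilities of $(-\infty,t]$ differ by at most $\sqrt{\chi^2\,p^\circ(1-p^\circ)}$. Therefore
$$|p-p^\circ|\le(8\sqrt d\,\delta a+\delta)\sqrt{p^\circ(1-p^\circ)}+\delta^2,$$
which proves (2). ∎

### A.2. Proof of Lem. 4

Set
$$\rho_0=12K\sqrt{\log(1/\delta)/d},\qquad N=4\rho_0^2/\delta,\qquad H=e^N,\qquad\iota=H^{-10}.$$
For large $C_K$, the hypotheses give $\rho_0\le1/16$ and $\kappa\ge H^{26}$. Since $\delta\le1/d$, we also have $H\ge\delta^{-576}$. In particular, each of $2^{50}$, $d$, $\delta^{-2}$, $1/\rho_0$ and $N$ is at most $H^{1/10}$. We use this freely below.

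**The mask.** Draw $\rho$ uniformly from $[\rho_0,2\rho_0]$, independently of $\xi$. If $\|\xi\|>2$, use $\frac\alpha2\|x-\theta\|^2$. Otherwise, put $\tau(x)=1-\langle x,\theta\rangle/\|\theta\|^2$ and define three convex functions:
$$\begin{aligned}g_1(x)&=\max_{|w|\le N}e^w\big(\langle\xi,x\rangle/\delta+(1-w)\tau(x)\big),\\g_2(x)&=H^5\big(\max\{\langle e,x\rangle:\|e\|=1,\ \langle e,\theta\rangle\le\rho/2\}-\rho\big),\\g_3(x)&=1/H-\iota\langle\theta,x\rangle.\end{aligned}$$
With $v$ uniform in the unit ball, let
$$f(x)=\tfrac\iota2\|x\|^2+\mathbb E_v\max_ig_i(x+\iota v).$$

The function $g_1$ is $H^2$-Lipschitz and vanishes at $\theta$. The maximum $\max_ig_i$ is $H^5$-Lipschitz. Its ball average has gradient $(d/\iota)\,\mathbb E_{e\sim\mathcal S_d(1)}[\max_ig_i(x+\iota e)\,e]$, so that average is $(dH^5/\iota)$-smooth. Hence $f$ has condition number at most $1+dH^{25}\le\kappa$.

Within distance $2\iota$ of $\theta$, we have $g_1\le2\iota H^2$, $g_2<0$ and $g_3\ge1/H-2\iota$. The maximum there is thus the affine function $g_3$, and $\nabla f(\theta)=\iota\theta-\iota\theta=0$. So $f$ is a valid loss.

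Fix a plane $\Pi$ satisfying (1). Then $a\le\rho_0/4$. Let $\mathcal G=\{\|\xi\|\le2,\ \|P_\Pi\xi\|\le\rho_0\}$. By (12) and Gaussian concentration,
$$\Pr(\mathcal G^c)\le e^{-d/2}+e^{-d\rho_0^2/2}\le\delta^2 .$$
Call $x\in\Pi$ *outer* if $\|x\|\ge\rho+\delta^2\rho_0$, and *inner* if $\|x\|\le\rho-\delta^2\rho_0$. We describe $f$ at both kinds of points on the event $\mathcal G$.

**Outer points.** Here $\|x\|-\rho\ge\delta^2\|x\|/3$. If $\|x'-x\|\le\iota$, then $\langle x',\theta\rangle\le\rho_0\|x\|/4+\iota\le\rho\|x'\|/2$. Consequently,
$$g_2(x')=H^5(\|x'\|-\rho)\ge H^4\|x\|,\qquad\max\{g_1(x'),g_3(x')\}\le H^2(\|x\|+2)\le H^3\|x\| .$$
So $f(x)=\frac\iota2\|x\|^2+H^5(\mathbb E_v\|x+\iota v\|-\rho)$. This is a strictly increasing function of $\|x\|$, and $f(x)\ge H^3$.

**Inner points.** If $\|x'-x\|\le2\iota$, then $\|x'\|\le\rho\le1/8$. Hence $g_2(x')\le0$ and $\tau(x')\in[\frac34,\frac54]$. Moreover,
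$$w(x'):=\frac{\langle\xi,x'\rangle}{\delta\,\tau(x')}\quad\text{satisfies}\quad|w(x')|\le\frac{4(2\rho_0^2+4\iota)}{3\delta}\le\frac{3N}4 .$$
Differentiating in $w$ shows that the maximum defining $g_1$ is attained at $w(x')$. Thus
$$g_1(x')=\tau(x')e^{w(x')}\in[2/H,\ H],$$
and $g_1$ is the largest of the three functions at $x'$. Its Hessian is $(e^w/\tau)(\xi/\delta-w\nabla\tau)(\xi/\delta-w\nabla\tau)^\top$, which has norm at most $H^2$. It follows that at every inner point,
$$f(x)\le2H,\qquad\|\nabla f(x)-\nabla g_1(x)\|\le\iota+\iota H^2\le H^{-7}.\tag{13}$$
In particular, every inner point beats every outer point.

**Comparing two inner points.** Let $x\ne y$ be inner, and put $v'=x/\tau(x)-y/\tau(y)\in\Pi$. Then
$$\log\frac{g_1(x)}{g_1(y)}=\frac{\langle\xi,v'\rangle}\delta+\log\frac{\tau(x)}{\tau(y)} .$$
Since $|\tau(x)-\tau(y)|\le4a\|x-y\|$, the last term is at most $6a\|x-y\|$ in absolute value. The inner points form a convex set on which $g_1\ge1/H$. By (13), the sign of $f(x)-f(y)$ is therefore that of $\langle\xi,v'\rangle$, unless
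$$|\langle\xi,v'\rangle|\le\delta(6a+H^{-6})\|x-y\|.\tag{14}$$
We have $\|v'\|\ge(\frac45-\frac{8a}9)\|x-y\|\ge\frac12\|x-y\|$ and $|\langle v',\hat\theta\rangle|\le2a\|v'\|$. Without conditioning on $\mathcal G$, the variable $\langle\xi,v'\rangle$ is thus a centered Gaussian with standard deviation at least $\|x-y\|/(4\sqrt d)$. Its sign is a fair coin, and (14) has probability at most $24\sqrt d\,\delta a+\delta^2$.

**The answer.** For arbitrary $x\ne y$, let $\vartheta=\Pr(\rho>\max\{\|x\|,\|y\|\})$ and define
$$p^\circ=\vartheta/2+(1-\vartheta)\mathbf 1(\|x\|\ge\|y\|).$$
This does not depend on $\theta$, and $\sqrt{p^\circ(1-p^\circ)}\ge\vartheta/2$.

For $x,y\in\Pi$, the probability that one of them is neither inner nor outer is at most $4\delta^2$. Adding the probabilities of $\mathcal G^c$ and (14), and using the independence of $\rho$ and $\xi$, we obtain
$$|p-p^\circ|\le24\,\vartheta\sqrt d\,\delta a+6\delta^2\le48\sqrt d\,\delta a\sqrt{p^\circ(1-p^\circ)}+6\delta^2 .$$
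This proves (2). ∎
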